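# A SHORT COMPLEXITY PROOF FOR A FULL-NEWTON STEP INTERIOR POINT ALGORITHM FOR CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O(\sqrt n\log\frac{(n+1)\mu_0}{\epsilon})$ iteration bound of Achache and Goutali for convex quadratic programs, with their Newton direction, proximity measure and default parameters. As in their analysis, $n\ge2$ and the starting point is strictly feasible, with proximity at most $1/\sqrt2$ for the barrier parameter $\mu_0$ of the first Newton step. A single scalar inequality controls the Newton step and the barrier update together. It also admits every update parameter $0<\theta\le 1/(1+\sqrt{n+1})$.

*2010 Mathematics Subject Classification.* 90C25, 90C51.

*Key words and phrases.* Convex quadratic programming; full-Newton step; iteration bound.

## 1. INTRODUCTION

We study the convex quadratic program (CQP)

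$$(P)\qquad \min_x\Big\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(D)\qquad \max_{(x,y,z)}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

The data are $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ and a symmetric matrix $Q\in\mathbb R^{n\times n}$.

Primal-dual path-following methods for CQP with an iteration bound of order $\sqrt n$ go back to Monteiro and Adler [6]. Achache and Goutali [1] obtained such a bound for full-Newton steps with threshold $1/\sqrt2$ and update parameter $\theta=1/(2\sqrt n)$. They adapted the analysis of linear optimization (LO) in [3,7]. Their proof scales the directions, obtains positivity by continuity, and establishes quadratic convergence. It then estimates the barrier update separately and maximizes a function of $\theta$.

Short proofs are known for related algorithms with smaller parameters. Mehlhorn and Saxena [5] treat LO in a Euclidean neighborhood with $\theta=1/(8\sqrt n)$. They also present a variant due to Karrenbauer, with $\theta\le1/(6\sqrt n)$, which avoids scaling and bounds the second-order term in the 1-norm. This is the argument closest to ours. It still needs the Cauchy-Schwarz inequality, a return to the 2-norm, and a quadratic estimate in which the constants are tuned. Ma, Végh and Vladu [4, Theorem 4.2] give a short analysis of a modified Newton step for complementarity problems, with $\theta\le1/(16\sqrt n)$. None of these results covers the parameters of [1].

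Here we show that the theorem of [1] needs no quadratic convergence estimate. If $\delta\le1/\sqrt2$ is the proximity before an iteration, and $\delta_{\rm new}$ is the proximity after both the step and the update, then

$$4(1-\theta)\,\delta_{\rm new}^2\le 2\delta^2+n\theta^2 .$$

This recurrence is affine in $\delta^2$, so the admissible values of $\theta$ can be read off. Our contribution is the recurrence and the scalar inequality behind it (Lemma 3.1), which we have not seen elsewhere. Two other ingredients are known and are reproved below. Splitting the second-order term by sign is standard; see [8, Chapter 5] and, for CQP, [2, (15)-(16)]. The sign argument for positivity appears in [5, Claim 5].

We index the iteration as it is analyzed in [1, Lemmas 3.5-3.7], where the first Newton step uses $\mu_0$. The pseudocode of [1] instead lists the update before the step. Remark 3.1 states exactly what we prove for that listing.

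Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 concludes.

As for notation, $xz$ is the coordinate-wise product of $x$ and $z$. Square roots, inverses and inequalities of vectors are also taken coordinate-wise. We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

## 2. THE PRIMAL-DUAL PATH-FOLLOWING ALGORITHM FOR CQP

A point $(x,y,z)$ is *strictly feasible* if

$$Ax=b,\qquad A^Ty+z-Qx=c,\qquad x>0,\qquad z>0.$$

Its duality gap is $c^Tx+x^TQx-b^Ty=x^Tz$. We keep the assumptions of [1].

- $A$ has rank $m<n$, and $n\ge2$.
- A strictly feasible point is available.
- $Q$ is positive semidefinite.

The central path consists of the strictly feasible points with $xz=\mu e$ for some $\mu>0$. At a strictly feasible point, the Newton direction for the parameter $\mu$ solves

$$
\begin{cases}
A\Delta x=0,\\
A^T\Delta y+\Delta z-Q\Delta x=0,\\
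z\Delta x+x\Delta z=\mu e-xz.
\end{cases}\tag{1}
$$

The first two equations give

$$\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0.\tag{2}$$

The square system (1) is nonsingular. Indeed, for a zero right-hand side, the third equation and (2) give $\sum_i z_i(\Delta x_i)^2/x_i\le0$. Hence $\Delta x=\Delta z=0$, and $\Delta y=0$ by the rank assumption.

The full-Newton step leads to $(x_+,y_+,z_+)=(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$, which again satisfies the equality constraints. The proximity measure of [1] is

$$\delta(xz;\mu)=\frac12\left\|\sqrt{\Big(\frac{xz}{\mu}\Big)^{-1}}-\sqrt{\frac{xz}{\mu}}\right\|.$$

We only use its square,

$$\delta^2(xz;\mu)=\sum_{i=1}^n\frac{(x_iz_i-\mu)^2}{4\mu\,x_iz_i}.\tag{3}$$

### 2.1. Algorithm

> **Input:** an accuracy $\epsilon>0$; a parameter $0<\theta<1$ (default $\theta=\frac1{2\sqrt n}$); a strictly feasible $(x^0,y^0,z^0)$ and $\mu_0>0$ with $\delta(x^0z^0;\mu_0)\le\frac1{\sqrt2}$.
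>
> Set $k:=0$. **While** $n\mu_k\ge\epsilon$:
>
> 1. solve (1) at $(x^k,y^k,z^k)$ with $\mu=\mu_k$;
> 2. set $(x^{k+1},y^{k+1},z^{k+1}):=(x^k,y^k,z^k)+(\Delta x,\Delta y,\Delta z)$;
> 3. set $\mu_{k+1}:=(1-\theta)\mu_k$ and $k:=k+1$.

Fig. 1. Algorithm 2.1

Statements about all $k\ge0$ refer to the sequence obtained by ignoring the stopping test.

## 3. COMPLEXITY ANALYSIS

We begin with the scalar inequality.

**Lemma 3.1.** *If $0<\theta<1$ and $t\ge-\frac12$, then*

$$\frac{(t+\theta)^2}{1+t}\le\theta^2+|t|.$$

*Proof.* We have

$$\frac{(t+\theta)^2}{1+t}=\theta^2+t\left(1-\frac{(1-\theta)^2}{1+t}\right).$$

The last fraction lies in $[0,2]$, so the factor multiplying $t$ lies in $[-1,1]$. $\square$

The next lemma describes a whole iteration.

**Lemma 3.2.** *Let $(x,y,z)$ be strictly feasible, $\mu>0$, $0<\theta<1$ and $\delta:=\delta(xz;\mu)\le\frac1{\sqrt2}$. Then $(x_+,y_+,z_+)$ is strictly feasible, $x_+^Tz_+\le(n+\frac12)\mu$, and*

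$$4(1-\theta)\,\delta^2\big(x_+z_+;(1-\theta)\mu\big)\le 2\delta^2+n\theta^2.\tag{4}$$

*Proof.* Put $h=\Delta x\Delta z/\mu$. The third equation of (1) gives

$$x_+z_+=\mu(e+h),\qquad zx_++xz_+=xz+\mu e.\tag{5}$$

Together with $4uv\le(u+v)^2$, it also gives

$$h_i=\frac{(z_i\Delta x_i)(x_i\Delta z_i)}{\mu\,x_iz_i}\le\frac{(\mu-x_iz_i)^2}{4\mu\,x_iz_i}.$$

By (3), the positive entries of $h$ therefore sum to at most $\delta^2$. Since $\sum_ih_i\ge0$ by (2), so do the absolute values of the negative entries. Thus

$$h_i\ge-\tfrac12,\qquad \sum_i h_i\le\tfrac12,\qquad \sum_i|h_i|\le2\delta^2.\tag{6}$$

By (5) and (6), the numbers $z_i(x_+)_i$ and $x_i(z_+)_i$ have a positive product and a positive sum. Hence $x_+>0$ and $z_+>0$. Moreover, $x_+^Tz_+=\mu(n+\sum_ih_i)\le(n+\frac12)\mu$. Finally, (3), (5), Lemma 3.1 and (6) yield

$$4(1-\theta)\,\delta^2\big(x_+z_+;(1-\theta)\mu\big)=\sum_i\frac{(h_i+\theta)^2}{1+h_i}\le n\theta^2+\sum_i|h_i|\le n\theta^2+2\delta^2.\qquad\square$$

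We now obtain [1, Theorem 3.1], along with the feasibility, proximity and gap guarantees that accompany it.

**Theorem 3.1.** *Under the assumptions of Section 2, let $(x^0,y^0,z^0)$ be strictly feasible with $\delta(x^0z^0;\mu_0)\le\frac1{\sqrt2}$. Let $\theta=\frac1{2\sqrt n}$ or, more generally, $0<\theta\le\frac1{1+\sqrt{n+1}}$. Then all iterates of Algorithm 2.1 are well defined and strictly feasible, and for all $k\ge0$,*

$$\delta(x^kz^k;\mu_k)\le\tfrac1{\sqrt2},\qquad (x^{k+1})^Tz^{k+1}\le\big(n+\tfrac12\big)\mu_k.\tag{7}$$

*Both $n\mu_k<\epsilon$ and $(x^{k+1})^Tz^{k+1}<\epsilon$ hold once $k\ge\frac1\theta\log\frac{(n+1)\mu_0}{\epsilon}$. In particular, for $\theta=\frac1{2\sqrt n}$ the algorithm either stops at once or performs at most*

$$\left\lceil 2\sqrt n\,\log\frac{(n+1)\mu_0}{\epsilon}\right\rceil$$

*iterations.*

*Proof.* For $\theta>0$, the condition $\theta\le 1/(1+\sqrt{n+1})$ is equivalent to $n\theta^2+2\theta\le1$. The default value satisfies it, because $\frac14+\frac1{\sqrt n}\le1$ for $n\ge2$.

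If $\delta^2\le\frac12$, the right-hand side of (4) is at most $1+n\theta^2\le2(1-\theta)$. So the new squared proximity is again at most $\frac12$. Induction with Lemma 3.2 proves strict feasibility and (7).

For $k$ as in the statement,

$$(n+1)\mu_k=(n+1)(1-\theta)^k\mu_0\le(n+1)\mu_0\exp(-k\theta)\le\epsilon,$$

which gives the remaining claims. $\square$

The following remark concerns the pseudocode of [1] and is not part of the proof.

**Remark 3.1.** Figure 1 of [1] reduces $\mu$ before each Newton step. When that loop is entered with $\mu=\bar\mu$, it generates the sequence above with $\mu_0=(1-\theta)\bar\mu$. Theorem 3.1 therefore applies to its iterates whenever

$$\delta\big(x^0z^0;(1-\theta)\bar\mu\big)\le\tfrac1{\sqrt2}.\tag{8}$$

For every input admitted in [1], condition (8) is obtained by entering the loop with the given parameter divided by $1-\theta$.

Condition (8) is also what Lemmas 3.5-3.7 of [1] require at the first step. They do not apply if one only assumes $\delta(x^0z^0;\bar\mu)\le1/\sqrt2$, as the input line of that figure does. For example, take

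$$n=4,\quad Q=I,\quad A=(1,-1,0,0),\quad b=0,\quad c=0,\quad x^0=z^0=e,\quad y^0=0,\quad \bar\mu=\tfrac12 .$$

Then $\delta^2(e;\bar\mu)=\frac12$, but the first step uses $\mu=\frac38$, where $\delta^2(e;\mu)=\frac{25}{24}>1$. The step is $\Delta x=\Delta z=-\frac5{16}e$. The new gap $\frac{121}{64}$ exceeds the bound $(n+1)\mu=\frac{120}{64}$ of [1, (9)].

If the input test is to be made at $\bar\mu$, the threshold $0.3$ suffices for $\theta=1/(2\sqrt n)$. To see this, put $v=\sqrt{x^0z^0/\bar\mu}$. Since $v_i\le1+|v_i^{-1}-v_i|$, we have

$$|(1-\theta)v_i^{-1}-v_i|\le(1-\theta)|v_i^{-1}-v_i|+\theta v_i\le|v_i^{-1}-v_i|+\theta .$$

Taking norms gives

$$\delta\big(x^0z^0;(1-\theta)\bar\mu\big)\le\frac{\delta(x^0z^0;\bar\mu)+\frac14}{\sqrt{1-\theta}}\le\frac{0.55}{0.8}<\frac1{\sqrt2}.$$

This covers the start $x^0=z^0=e$ proposed in [1], with $\bar\mu=1$. We make no claim about runs that violate (8), which also lie outside the analysis of [1].

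## 4. CONCLUSION AND FUTURE WORKS

For the iteration analyzed by Achache and Goutali, the complexity theorem follows from the sign condition (2), the inequality $4uv\le(u+v)^2$ and Lemma 3.1. The proof uses no scaled system, continuity argument, Cauchy-Schwarz inequality or quadratic convergence lemma. Under the same starting condition, it lowers the gap bound from $(n+1)\mu$ to $(n+\frac12)\mu$ and allows a value of $\theta$ that is asymptotically twice their default. It would be interesting to know whether a matrix form of Lemma 3.1 shortens the analysis of semidefinite programs in the same way.
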